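# Three measurement bases are necessary and sufficient when state preparation has limited access to the measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two measurement bases are known to determine every algebraic pure state, and one exact probability determines every algebraic state. Both results need a measurement that the preparation circuit cannot perform. We ask what survives when the preparation may call the measurement unitaries as gates. For $n\ge2$ qubits and $d=2^n$, we prove that every pair of bases fails after three calls, even on pure states. In contrast, three generic bases determine all states, pure or mixed, prepared with arbitrary algebraic gates and at most $(d-4)/6$ calls. No three bases withstand $3d-3$ calls. For large $n$ the scheme also works at finite precision. Consider Clifford + T circuits with at most $d^\gamma$ gates and calls, which discard at most $\log_2 r\le\gamma n$ ancillas and return the rest to zero, where $\gamma$ is a small absolute constant. On their outputs, three random bases preserve trace distance up to a factor $O(\sqrt r)$ and an exponentially small additive error. At a polynomial loss in stability, the bases can be implemented by circuits of size polynomial in $n$ and the preparation size.

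---

The Pauli problem asks how many measurement bases fix a quantum state. For $n\ge3$ qubits, four bases are necessary and sufficient for all pure states [3,4], while $2^n+1$ are needed for all mixed states. Feng *et al.* [1] observed that quantum circuits generate far fewer states. They proved that two bases determine every pure state with algebraic amplitudes, which covers all Clifford + T circuits. Xiao and Zhou [2] then showed that a single probability determines every algebraic state of any rank.

Both schemes put transcendental numbers in the measurement and forbid them in the preparation. Yet a processor that can rotate into a measurement basis can apply the same rotation while preparing a state. Both also require exact probabilities, and Ref. [2] poses the dependence of the required precision on the gate count as an open problem for its projector.

In this work we let the preparation use the measurement, and find how far the saving in bases extends. The two-bases result cannot be extended to three uses, however the bases are chosen. One further basis raises the tolerable number of uses to $\Theta(2^n)$, for states of any rank. For Clifford + T preparations of bounded size that discard few qubits, three bases are also stable, so that polynomially many shots suffice.

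## I. The Pauli problem with a shared gate set

**Motivation.—** Let $d=2^n$. A basis is specified by a unitary $U_j$, applied before computational readout. Its outcome distribution is
$$\mathbf P_j(\rho)=\operatorname{diag}(U_j\rho U_j^\dagger).$$
A *call* applies one of $U_j,U_j^\dagger,U_j^T,\bar U_j$ to some $n$ qubits, optionally controlled by another qubit. All circuits start from $|0\cdots0\rangle$, may use ancillas, and may be designed with full knowledge of $\mathbf U=(U_1,U_2,\dots)$.

Let $\mathbb D_q(\mathbf U)$ be the set of $n$-qubit states prepared with at most $q$ calls and any finite number of gates with algebraic entries, all ancillas being discarded. Then $\mathbb D_0$ is the class of Ref. [2], and its pure states form the class of Ref. [1].

**Information completeness.—** The bases are *informationally complete* on a class if distinct states of the class have different distributions in at least one basis.

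**Problem 1.** What is the minimum number of bases that can be informationally complete on their own class $\mathbb D_q(\mathbf U)$?

## II. Three measurement bases scheme and its information completeness

**Failure of two bases.—** Any two bases confuse some pair of pure states [4]. Such a pair is in fact always easy to prepare.

**Theorem 1 (Two bases fail after three calls).** *For any $U_1,U_2$ there are two distinct pure states with the same distributions in both bases, each prepared with $O(1)$ Clifford gates and at most three calls. If the bases are mutually unbiased, as in Ref. [1], the states are orthogonal.*

**Scheme.—** Call $\mathbf U\in U(d)^3$ *generic* if every polynomial with algebraic coefficients in the entries of $U_j,\bar U_j$ that vanishes at $\mathbf U$ vanishes on all of $U(d)^3$. Almost every triple is generic.

For an explicit example take $U_j=(I-iK_j)(I+iK_j)^{-1}$, where the $3d^2$ real parameters of the Hermitian matrices $K_j$ are the numbers $e^{\sqrt p}$ for distinct primes $p$. These numbers are algebraically independent by the Lindemann–Weierstrass theorem, used here as in Ref. [1], and the parametrisation is rational with dense image.

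**Theorem 2 (Three bases withstand $\Theta(d)$ calls).** *Let $n\ge2$.*

1. *Three generic bases are informationally complete on $\mathbb D_q(\mathbf U)$ for $q\le(d-4)/6$.*
2. *No three bases are informationally complete on $\mathbb D_q(\mathbf U)$ for $q\ge3d-3$.*

Thus the answer to Problem 1 is exactly three for $3\le q\le(d-4)/6$.

**Sketch of the proof.—** The difference of two prepared states is a matrix polynomial in $\mathbf U$. If it is invisible in basis $j$, its leading term must be attached to $U_j$ through its row index or its column index. A matrix has only two indices, so it cannot hide from three bases in this way.

**Theoretical guarantee at finite precision.—** Let $\mathbb D_{s,r}(\mathbf U)$ be the set of states prepared with at most $s$ gates, each a Hadamard, T, CNOT or call. We require that at most $\log_2r$ ancilla qubits are discarded and that all other ancillas end in $|0\rangle$. These states have rank at most $r$. Write
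$$\mathcal T(\rho,\sigma)=\sum_{j=1}^3\|\mathbf P_j(\rho)-\mathbf P_j(\sigma)\|_1 .$$
Below, $\gamma>0$ and $C$ are absolute constants, and $n$ is sufficiently large.

**Theorem 3 (Stability).** *Let $r,s\le d^\gamma$. With probability at least $1-e^{-\sqrt d}$, three independent Haar-random bases satisfy*
$$\mathcal T(\rho,\sigma)\ge\frac{\|\rho-\sigma\|_1}{61\sqrt r}-d^{-1/5}\qquad\text{for all }\rho,\sigma\in\mathbb D_{s,r}(\mathbf U).\tag{1}$$
*There are also three exact Clifford + T unitaries that satisfy (1).*

Consequently, for $\epsilon\ge d^{-\gamma}$, a total of $O(rsn^2/\epsilon^2)$ shots determines any state of the class to trace distance $\epsilon$ with high probability. The bases in Theorem 3 have exponential circuit size, but this can be avoided.

**Theorem 4 (Efficient bases).** *Let $0<\epsilon\le1$ and $\Lambda=2rs/\epsilon\le d^\gamma$. There are three circuits $U_j$, each with $\operatorname{poly}(n,s)$ two-qubit gates, such that $\mathcal T(\rho,\sigma)\ge\Lambda^{-C}$ whenever $\rho,\sigma\in\mathbb D_{s,r}(\mathbf U)$ and $\|\rho-\sigma\|_1\ge\epsilon$.*

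**Sketch of the proof.—** When one basis vector is resampled, a circuit with few calls changes the corresponding amplitude almost linearly. A linear response can hide the difference of two states only if a large part of them is tied to that basis. The parts tied to different bases are almost orthogonal, and they cannot be large enough for all three.

**Relation to other works.—** Table I compares the guarantees. Without calls, one random basis separates a finite list of low-rank states by a union bound [6]. That argument does not apply directly here, because the states depend on the bases.

| Method | States | Calls | Measurements |
|---|---|---|---|
| Feng *et al.* [1] | algebraic, pure | none | 2 bases, exact data |
| Xiao and Zhou [2] | algebraic, any rank | none | 1 exact probability |
| Refs. [3,4] | all pure states | any number | 4 bases |
| Full tomography | all states | any number | $d+1$ bases |
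| Theorem 2 | $\mathbb D_q$, any rank | up to $(d-4)/6$ | 3 bases, exact data |
| Theorems 3 and 4 | $\mathbb D_{s,r}$ | up to $s$ | 3 bases, finitely many shots |

*Table I. Comparison of informationally complete schemes.*

Liehr *et al.* [5] found that stable recovery of pure states takes exactly three measurements on non-atomic configuration spaces. Their proof also sums trace-norm estimates over three measurements, but their conclusion fails in finite dimension.

Theorem 2(2) makes the elimination argument of Ref. [2] quantitative. Lemma 2 below is a differential form of the hybrid argument [8]. Lemma 4 reflects the reduced-word picture of independent Haar unitaries, familiar from free probability and path-recording oracles [9]. The fourth-moment estimate is used as in Ref. [10].

## III. Discussions

For $n\ge3$, any three bases confuse two orthogonal pure states: take an ambiguous pair from Ref. [4] and diagonalise its difference. Theorem 3 shows that, for random bases, circuits of size $d^\gamma$ cannot prepare such a pair even to small constant error. Restricting the preparation therefore still saves measurement settings when the two stages share their gates.

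The results have limits. A call treats the measurement circuit as one gate, and the preparation cannot take it apart at no cost. Our bases are entangled, and our reconstruction searches over circuits, so it is not efficient in time. We have not optimised $\gamma$, and the stability theorems do not cover circuits that discard many qubits.

## Methods

### A. Proof of Theorem 1

Put $e=U_1^\dagger|0\cdots0\rangle$ and $W_i=U_2^\dagger Z_iU_2$. Suppose first that $e$ is not an eigenvector of some $W_i$, and set
$$\psi_\pm=(I\pm iW_i)e/\sqrt2 .$$
These states use three calls and the Clifford gate $(I\pm iZ_i)/\sqrt2$. Both have the distribution of $e$ in the second basis. In the first basis their amplitudes on $e$ are complex conjugates, and their other amplitudes differ by a sign. Their overlap has modulus $|\langle e|W_i|e\rangle|<1$, which is zero for mutually unbiased bases.

Otherwise $e$ belongs to both bases up to phase. Then $U_1^\dagger(|0\cdots00\rangle\pm|0\cdots01\rangle)/\sqrt2$ have the required properties. ∎

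### B. Proof of Theorem 2

**Lemma 1.** *Let $Y(A,B)$ be an $m\times m$ matrix of polynomials of degree at most $K$ in the entries of $A\in\mathbb C^{d\times m}$ and $B\in\mathbb C^{m\times d}$, where $d>K+m$. Suppose $\operatorname{diag}(AYB)=0$ whenever $BA=0$. Then $Y=0$ whenever $BA=0$ and $B$ has rank $m$.*

*Proof.* Freeze $m$ columns of $B$ that form an invertible matrix $B_0$. For each of the other $d-m$ indices $x$, treat the row $u_x$ of $A$ and the column $v_x$ of $B$ as free variables. The equation $BA=0$ says that the remaining rows of $A$ form the matrix $-B_0^{-1}\sum_xv_xu_x$. After this substitution, each monomial of $Y$ involves at most $K$ indices $x$.

We have $u_xYv_x=0$ identically. Replace $(u_x,v_x)$ by $(tu_x,tv_x)$, divide by $t^2$ and let $t\to0$. This shows that $Y$ vanishes when $u_x=v_x=0$. Hence every monomial of $Y$ involves all $d-m>K$ indices, so $Y=0$. ∎

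**Proof of part 1.** Suppose $\rho,\sigma\in\mathbb D_q(\mathbf U)$ have the same distributions and $X=\rho-\sigma\ne0$. The two circuits express $X$ as a matrix polynomial in $U_j,\bar U_j$ with algebraic coefficients and degree at most $k=2q$. Note that $d\ge3k+4$.

By genericity, $\operatorname{diag}(U_jXU_j^\dagger)=0$ holds identically on $U(d)^3$. Replace $U_j^\dagger$ by $U_j^{-1}$. The identities extend to $GL_d(\mathbb C)^3$, in which $U(d)^3$ is Zariski dense.

Let $\mathcal K$ be the cone of triples $\mathbf N$ with $N_j^2=0$. At our fixed $\mathbf U$, substitute
$$U_j\mapsto U_j(I+N_j),\qquad U_j^{-1}\mapsto(I-N_j)U_j^{-1}.$$
Then $X$ becomes a polynomial in $\mathbf N$ of degree at most $k$, with nonzero constant term. Let $L$ be its highest homogeneous part that is not identically zero on $\mathcal K$. Scaling $\mathbf N$ and taking leading coefficients gives
$$\operatorname{tr}L=0,\qquad\operatorname{diag}(U_jN_jLN_jU_j^{-1})=0\quad\text{on }\mathcal K.\tag{2}$$

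*Step 1: a point of small rank.* Choose $\mathbf N\in\mathcal K$ with $L(\mathbf N)\ne0$. Write each $N_j=\sum_ig_if_i$, with columns $g_i$ and rows $f_i$ satisfying $f_ig_l=0$ for all $i,l$. Multiplying each summand by its own variable keeps us in $\mathcal K$. Then $L$ is a nonzero polynomial of degree at most $k$ in these variables, so it remains nonzero when all but at most $k$ of them are set to zero. We may therefore assume $\sum_j\operatorname{rank}N_j\le k$.

Now conjugate the $N_j$ by three generic invertible matrices. This keeps $L\ne0$, makes the column spaces $\mathcal A_j$ of the $N_j$ linearly independent, and does the same for the row spaces $\mathcal B_j$.

*Step 2: the constraint from one basis.* Factor $N_j=AB$ with $BA=0$ and $B$ of full row rank. Take a row $f\notin\mathcal B_j$ and a column $g$ with $fA=0$, $Bg=0$ and $fg=0$. Append $tg$ to $A$ and $f$ to $B$, obtaining $A'$ and $B'$ with $B'A'=0$ and $A'B'=N_j+tgf$.

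Apply Lemma 1 to $Y=B'LA'$, regarded as a polynomial in $U_jA'$ and $B'U_j^{-1}$ with the other two matrices $N_l$ fixed. Here $K=2k+2$ and $m\le k+1$, and the hypothesis is (2). We obtain $fLg=0$ at $N_j+tgf$ for $t\ne0$, and hence at $N_j$. The restriction $f\notin\mathcal B_j$ is removed by continuity, since $d>2k+1$.

Thus, on the spaces $\{fA=0\}$ and $\{Bg=0\}$, the bilinear form $fLg$ vanishes wherever the nonzero form $fg$ does. It is therefore a multiple $\lambda_jfg$. Equivalently,
$$L-\lambda_jI\in\mathcal A_j\otimes(\mathbb C^d)^*+\mathbb C^d\otimes\mathcal B_j.\tag{3}$$

*Step 3: three bases.* By (3), $(\lambda_j-\lambda_l)I$ has rank at most $2k<d$, so all $\lambda_j$ equal one number $\lambda$. Expand $L-\lambda I$ in a basis of columns adapted to the $\mathcal A_j$ and a basis of rows adapted to the $\mathcal B_j$. By (3), for each $j$, every nonzero coefficient has its first index in $\mathcal A_j$ or its second index in $\mathcal B_j$. Two indices cannot satisfy this for three values of $j$. So $L=\lambda I$, and $\operatorname{tr}L=0$ gives $L=0$, a contradiction. ∎

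**Proof of part 2.** Write $X=\sum_{Q\ne I}x_QQ$ in Pauli strings. It has zero diagonal in the three bases if
$$\sum_Qx_Q\,\tfrac1d\operatorname{tr}(ZU_jQU_j^\dagger)=0$$
for each $j$ and each diagonal Pauli string $Z\ne I$. These are $3d-3$ real equations in $d^2-1>3d-3$ unknowns. By Cramer's rule there is a nonzero solution whose entries are zero or signed minors on one fixed set of rows. Each $x_Q$ is thus a signed sum of products, each containing one coefficient from every such row.

Each coefficient is the mean of a $\pm1$ variable that costs one call. Prepare $(I\pm Q)/d$ with a random sign, apply $U_j$, measure $Z$, and multiply the outcome by the sign.

Now use $b$ fair coins, with $b$ large, to select one signed product from one of the $x_Q$, or to select nothing. Sample a $\pm1$ variable whose mean is that signed product, and output the corresponding state $(I\pm Q)/d$. If nothing is selected, output $I/d$. The same at most $3d-3$ calls serve every selection, and all other operations are algebraic. The result is $(I+2^{-b}X)/d$, which differs from $I/d$ but has the same three distributions. ∎

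### C. Lemmas for the stability theorems

Fix two circuits with parameters $s,r$. For arbitrary $\mathbf U$, run the first and project onto $|0\rangle$ the ancillas that should end there. Arrange the result as a $d\times r$ matrix, with columns indexed by the discarded qubits and padded with zeros if necessary. Place the matrix from the second circuit beside it to obtain a $d\times2r$ matrix $\Psi$.

With $J=\operatorname{diag}(I_r,-I_r)$, we have $\|\Psi\|_2^2\le2$, and $\Psi J\Psi^\dagger=\rho-\sigma$ whenever the circuits are valid preparations. For basis $j$ define
$$F_x=\langle x|U_j\Psi,\qquad\Delta_{jx}=F_xJF_x^\dagger .$$
For valid preparations, $\mathcal T=\sum_{j,x}|\Delta_{jx}|$.

We write $O^*(f)$ for a quantity bounded by $C(rs)^Cf$ with an absolute constant $C$. Expectations are over Haar measure. We use the following concentration inequality [11]: a real function on $U(d)^3$ that is $\ell$-Lipschitz in Hilbert–Schmidt distance satisfies
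$$\Pr(|f-\mathbb Ef|>t)\le2e^{-cdt^2/\ell^2}\tag{4}$$
for an absolute $c>0$. Changing one call at a time shows that $\Psi$ is $O^*(1)$-Lipschitz. The same holds for $\Psi J\Psi^\dagger$ in trace norm and for $(\Delta_{jx})$ in $\ell_1$.

Fix $j$ and write $U=U_j$. For skew-Hermitian $Y$, let $\partial_Y$ be the derivative along $U\mapsto e^{tY}U$, and extend it complex-linearly in $Y$. Let $E_{xy}=|x\rangle\langle y|$ and $\mathcal E_x=\{E_{xy},E_{yx}:y\ne x\}$.

**Lemma 2 (Derivative bounds).** *For each column of $\Psi$, with $F_x$ denoting the corresponding scalar:*

*(a) $\partial_YF_x=\operatorname{tr}(YG_x)$ with $\|G_x\|_1\le s+1$, and $\partial_YF_x$ is $O^*(\|Y\|)$-Lipschitz in $\mathbf U$;*

*(b) $\sum_x|\partial_{E_{xx}}F_x|^2=O^*(1)$;*

*(c) $\sum_x\sum_{Y,Y'\in\mathcal E_x}|\partial_Y\partial_{Y'}F_x|^2=O^*(d)$.*

*Proof.* The amplitude $F_x$ is a product of contractions containing at most $s+1$ calls. Differentiating a call inserts next to it an operator $\hat Y$, equal to $\pm Y$ or $\pm Y^T$ tensored with a projector. So $\partial_YF_x$ is a sum of at most $s+1$ terms $\langle a_x|\hat Y|b\rangle$, where both vectors have norm at most one and $b$ is independent of $x$.

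Each term is $\operatorname{tr}(YG)$, where $G$ is, up to sign and transposition, a partial trace of a rank-one operator. Thus $\|G\|_1\le\|a_x\|\|b\|$. Each term is also a product with at most $s+1$ calls, which gives the Lipschitz bound and proves (a). Part (b) follows from $\sum_x\|\hat E_{xx}b\|^2\le1$.

A second derivative has at most $(s+1)^2$ terms of the form $\langle a_x|\hat Y'K\hat Y|b\rangle$, up to exchanging $Y$ and $Y'$, with $K$ a contraction. By the bound on $G$, summing the squared modulus over $Y'\in\mathcal E_x$ gives at most $\|\hat Yb\|^2$. Finally, $\sum_x\sum_{Y\in\mathcal E_x}\|\hat Yb\|^2\le2d$. ∎

Let $\alpha_x$ and $\beta_x$ be the $d\times2r$ matrices whose $y$th rows are $\partial_{E_{xy}}F_x$ and $-\partial_{E_{yx}}F_x$ for $y\ne x$, and whose $x$th rows are zero. By (a), they have norm $O^*(1)$ and are $O^*(1)$-Lipschitz.

For a uniformly random unit vector $z\perp|x\rangle$, put
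$$A_z=|x\rangle\langle z|-|z\rangle\langle x|,\qquad R_z=e^{\pi A_z/2}=I+A_z+A_z^2.$$
Then $\partial_{A_z}F_x=z^\dagger\alpha_x+z^T\beta_x$. For each fixed $t$, the matrix $e^{tA_z}U$ is Haar distributed and independent of $z$.

**Lemma 3 (Linear response).** *With $c_x=\mathbb E_zF_x(R_zU)$ and $\alpha_x,\beta_x$ evaluated at $U$,*
$$\sum_x\mathbb E\,\|F_x(R_zU)-c_x-z^\dagger\alpha_x-z^T\beta_x\|^2=O^*(1/d).$$

*Proof.* Work with one column, and put $g_x=(\alpha_x,\beta_x)$ and $U'=R_zU$. At any fixed point of the group,
$$\mathbb E_z\|\partial_{A_z}g_x\|^2=\frac1{d-1}\sum_{Y\in\mathcal E_x}\|\partial_Yg_x\|^2.$$
Integrating along $e^{tA_z}U$ and using Lemma 2(c) gives
$$\sum_x\mathbb E\|g_x(U')-g_x(U)\|^2=O^*(1).\tag{5}$$

We bound the gradient on the sphere of $\phi_x(z)=F_x(R_zU)-\partial_{A_z}F_x(U)$. In a unit direction $h$ orthogonal to $z$ and $|x\rangle$, direct calculation gives
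$$\dot R_zR_z^\dagger=A_h+|h\rangle\langle z|-|z\rangle\langle h|.$$
The derivative of $\phi_x$ therefore has modulus at most
$$\sqrt2\,\|g_x(U')-g_x(U)\|+\|G_x(U')z\|+\|G_x(U')^\dagger z\|.$$
In the remaining direction $iz$, we have $\dot R_zR_z^\dagger=i|z\rangle\langle z|-iE_{xx}$. The derivative then has modulus at most
$$\|G_x(U')z\|+|\partial_{E_{xx}}F_x(U')|+|\partial_{A_{iz}}F_x(U)|.$$

Since $z$ is independent of $U$, and also independent of $U'$, the terms containing $G_x$ or $A_{iz}$ have mean square $O^*(1/d)$. Together with (5) and Lemma 2(b), this gives $\sum_x\mathbb E\|\nabla\phi_x\|^2=O^*(1)$. The Poincaré inequality on $S^{2d-3}$, whose spectral gap is $2d-3$, completes the proof. ∎

Next consider the $\mathbb C^d$-valued polynomials of degree at most $s$ in all $U_j,\bar U_j$, with the $L^2$ inner product. The columns of $\Psi$ belong to this space. Let $\pi_j(Y)$ be the complexified derivative along $U_j\mapsto U_je^{tY}$, and define the self-adjoint operators
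$$\Pi_j=-\frac1d\sum_{x,y}E_{yx}\otimes\pi_j(E_{xy}),\qquad\Pi_0=I-\Pi_1-\Pi_2-\Pi_3 .$$

**Lemma 4 (Almost orthogonal parts).** *For distinct $i,l\in\{0,1,2,3\}$, we have $\|\Pi_i\Pi_l\|=O(s/d)$. Moreover, for basis $j$,*
$$\bar\alpha:=\frac1d\sum_x\alpha_x=U_j(I-\Pi_j)\Psi+O^*(1/d).\tag{6}$$

*Proof.* We use two standard facts about the irreducible representation $V_\lambda$ of $U(d)$ [13]. First, $\mathbb C^d\otimes V_\lambda=\bigoplus V_{\lambda+e_i}$, summed over $i=1$ and those $i$ with $\lambda_{i-1}>\lambda_i$. Second, the Casimir element $\sum E_{xy}E_{yx}$ acts on $V_\lambda$ as $\sum_i\lambda_i(\lambda_i+d+1-2i)$. Hence $\sum E_{yx}\otimes\pi(E_{xy})$ has eigenvalues $\lambda_i-i+1$.

Polynomials of degree at most $s$ contain only weights with $\sum_i|\lambda_i|\le s$. For an admissible $i$ with $\lambda_i\ge0$ we have $i-1\le s$, so the eigenvalue lies in $[-s,s]$. If $\lambda_i<0$ then $d-i+1\le s$, so it lies in $[-d-s,-d+s]$. Thus, for $j\ge1$, the spectrum of $\Pi_j$ is within $s/d$ of $\{0,1\}$.

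The same argument applies to $\Pi_j+\Pi_l$ for distinct $j,l\ge1$, using the simultaneous action on $U_j$ and $U_l$. Therefore $\Pi_j^2-\Pi_j$ and $\Pi_j\Pi_l+\Pi_l\Pi_j$ are $O(s/d)$. Multiplying the latter by $\Pi_j$ on both sides gives $\Pi_j\Pi_l\Pi_j=O(s/d)$. Multiplying only on the left then gives $\Pi_j\Pi_l=O(s/d)$. The claim for $\Pi_0$ follows by expansion.

For (6), note that $\partial_Y(U\Psi)=YU\Psi+U\pi_j(U^\dagger YU)\Psi$ pointwise, and that $\sum E_{yx}\otimes E_{xy}$ is invariant under conjugation by $U\otimes U$. So
$$\frac1d\sum_{x,y}E_{yx}\,\partial_{E_{xy}}(U\Psi)=U(I-\Pi_j)\Psi.$$
The terms with $x\ne y$ sum to $\bar\alpha$. The others are $O^*(1/d)$ by Lemma 2(b). ∎

For a positive semidefinite $2r\times2r$ matrix $\Gamma$, put $\nu(\Gamma)=\|\Gamma^{1/2}J\Gamma^{1/2}\|_1$. This function has three properties.

- By polar decomposition, $\|BJB^\dagger\|_1=\nu(B^\dagger B)$ for every $B$.
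- It is monotone, since $\Gamma\le\Gamma'$ implies $\Gamma^{1/2}=K\Gamma'^{1/2}$ for a contraction $K$.
- On matrices of norm $O^*(1)$, we have $|\nu(\Gamma)-\nu(\Gamma')|=O^*(\|\Gamma-\Gamma'\|^{1/2})$, since $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$.

**Lemma 5 (Two indices and three bases).** *If $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2+\Gamma_3$ with all $\Gamma_i\ge0$, then*
$$\sum_{j=1}^3\big[\nu(\Gamma-\Gamma_j)-\nu(\Gamma_j)\big]\ge\tfrac3{14}\,\nu(\Gamma).$$

*Proof.* Let $Y$ have blocks $\Gamma_i^{1/2}J\Gamma_l^{1/2}$, so that $\|Y\|_1=\nu(\Gamma)$. For $S\subseteq\{1,2,3\}$, obtain $Y_S$ by setting to zero the block rows and columns in $S$. Put $a_j=\|Y_{\{j\}}\|_1=\nu(\Gamma-\Gamma_j)$.

Keeping only the diagonal blocks does not increase the trace norm. Hence $a_j\ge\sum_{l\in\{1,2,3\}\setminus\{j\}}\nu(\Gamma_l)$, and the left side of the lemma is at least $\frac12\sum_ja_j$.

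The two indices of any block miss an element of $\{1,2,3\}$, so $\sum_S(-1)^{|S|}Y_S=0$. For nonempty $S$ we have $\|Y_S\|_1\le\min_{j\in S}a_j$. Therefore $\|Y\|_1\le(1+1+\frac13)\sum_ja_j$. ∎

### D. Proof of Theorem 3

Define $\Gamma_i=\mathbb E(\Pi_i\Psi)^\dagger(\Pi_i\Psi)$ and $\Gamma=\sum_{i=0}^3\Gamma_i$. Lemma 4 gives
$$\mathbb E\Psi^\dagger\Psi=\Gamma+O^*(1/d),\qquad\mathbb E\bar\alpha^\dagger\bar\alpha=\Gamma-\Gamma_j+O^*(1/d).\tag{7}$$
We first prove an estimate that also serves Theorem 4. If $\mathcal L_1,\mathcal L_2,\mathcal L_3$ are fixed sets of outcomes, each omitting at most $\kappa d$ outcomes, then
$$\sum_j\sum_{x\in\mathcal L_j}\mathbb E|\Delta_{jx}|\ge\frac{\nu(\Gamma)}{61\sqrt r}-O^*(d^{-1/4}+\kappa).\tag{8}$$

*Step 1: one outcome.* Fix $j$ and put $\tilde F_x=c_x+z^\dagger\alpha_x+z^T\beta_x$. Recall that $R_zU$ is Haar distributed. By Lemma 3 and Cauchy–Schwarz, replacing $\Delta_{jx}$ by $\tilde F_xJ\tilde F_x^\dagger$ changes the sum in (8) by $O^*(d^{-1/2})$.

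Averaging over the phase of $z$ cannot increase the mean absolute value. It leaves $c_xJc_x^\dagger+z^\dagger H_xz$, where
$$H_x=\alpha_xJ\alpha_x^\dagger+(\beta_xJ\beta_x^\dagger)^T$$
has rank at most $4r$. Let $\mu$ be the vector of eigenvalues of the traceless part of $H_x$ on $|x\rangle^\perp$. The rank bound gives
$$\|\mu\|_2\ge\sqrt{1-\tfrac{4r}{d-1}}\;\frac{\|H_x\|_1}{2\sqrt r}.$$

Write $z$ as a normalised Gaussian vector. The mean absolute deviation of $z^\dagger H_xz$ is then $\mathbb E|\sum_i\mu_i(\xi_i-1)|/(d-1)$, with independent standard exponentials $\xi_i$. This sum has second moment $\|\mu\|_2^2$ and fourth moment at most $9\|\mu\|_2^4$. By Hölder's inequality, its mean absolute value is at least $\|\mu\|_2/3$. Since $\mathbb E|y|\ge\frac12\mathbb E|y-\mathbb Ey|$ for any random variable $y$, we get, for large $n$,
$$\mathbb E_z|\tilde F_xJ\tilde F_x^\dagger|\ge\frac{\|H_x\|_1}{13d\sqrt r}.\tag{9}$$

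*Step 2: one basis.* Write $\bar H=\frac1d\sum_xH_x=\bar\alpha J\bar\alpha^\dagger+\mathcal N(J)$, where
$$\mathcal N(Y)=\frac1d\sum_x\Big[(\alpha_x-\bar\alpha)Y(\alpha_x-\bar\alpha)^\dagger+(\beta_xY\beta_x^\dagger)^T\Big].$$
This map is positive, and $\operatorname{tr}\mathcal N(Y)=\operatorname{tr}(MY)$ with
$$M=\frac1d\sum_x(\alpha_x^\dagger\alpha_x+\beta_x^\dagger\beta_x)-\bar\alpha^\dagger\bar\alpha\ge0.$$
We claim that $\|\mathcal N(J)\|_1\le\nu(M)$. For invertible $M$, split $M^{1/2}JM^{1/2}$ into positive and negative parts, conjugate each by $M^{-1/2}$, and apply $\mathcal N$. In general use $M+\delta I$ and let $\delta\to0$. Hence
$$\|\bar H\|_1\ge\nu(\bar\alpha^\dagger\bar\alpha)-\nu(M).$$

Next, $\mathbb E_z\tilde F_x^\dagger\tilde F_x\ge(\alpha_x^\dagger\alpha_x+\beta_x^\dagger\beta_x)/d$. By Lemma 3,
$$\sum_x\mathbb E\tilde F_x^\dagger\tilde F_x=\mathbb E\Psi^\dagger\Psi+O^*(d^{-1/2}).$$
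With (7), these give $\mathbb EM\le\Gamma_j+O^*(d^{-1/2})I$.

The matrices $M$, $\bar\alpha^\dagger\bar\alpha$ and $\Psi^\dagger\Psi$ are $O^*(1)$-Lipschitz. By (4), their mean deviations are $O^*(d^{-1/2})$. The properties of $\nu$ now yield
$$\mathbb E\|\bar H\|_1\ge\nu(\Gamma-\Gamma_j)-\nu(\Gamma_j)-O^*(d^{-1/4}),\tag{10}$$
and also $\mathbb E\|\Psi J\Psi^\dagger\|_1=\nu(\Gamma)+O^*(d^{-1/4})$.

*Step 3: three bases.* Sum (9) over $\mathcal L_j$. The omitted outcomes cost $O^*(\kappa)$, because $\|H_x\|_1=O^*(1)$. The triangle inequality, (10) and Lemma 5 give (8), since $3/(13\cdot14)>1/61$.

*Step 4: all circuits.* By (8) with $\kappa=0$, the $O^*(1)$-Lipschitz function
$$\Phi=\sum_{j,x}|\Delta_{jx}|-\frac{\|\Psi J\Psi^\dagger\|_1}{61\sqrt r}$$
has mean at least $-O^*(d^{-1/4})$. For small $\gamma$, (4) shows that $\Phi<-d^{-1/5}/2$ has probability at most $2\exp(-d^{0.55})$. After removing unused ancillas there are $e^{O(sn^2)}$ pairs of circuits. A union bound proves (1).

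Every unitary lies within Hilbert–Schmidt distance $\pi/\sqrt d$ of $SU(d)$, by a change of global phase, and Clifford + T circuits are dense in $SU(d)$. Moving to such circuits changes every $\Phi$ by $O^*(d^{-1/2})$, so (1) still holds. ∎

The shot count follows from the minimum-distance method [7]. For each pair $\rho,\sigma$ in the class and each $j$, consider the event $\{x:\mathbf P_j(\rho)_x>\mathbf P_j(\sigma)_x\}$. With high probability, $O(sn^2/\delta^2)$ shots estimate the probabilities of all these events to within $\delta$. Any state of the class that matches the estimates to within $\delta$ has $\mathcal T\le12\delta$ from the true state. Taking $\delta$ to be a small multiple of $\epsilon/\sqrt r$ and applying (1) gives the claim.

### E. Proof of Theorem 4

We replace $\mathcal T$ by a polynomial lower bound and then use a unitary design.

*Step 1: a polynomial witness.* Fix a pair of circuits with $\nu(\Gamma)\ge\epsilon/2$. Let $\mathcal L_j$ consist of the outcomes with $d\|\mathbb EF_x\|^2\le K$. Since $\sum_x\|\mathbb EF_x\|^2\le2$, at most $2d/K$ outcomes are omitted. For $K$ a sufficiently large fixed power of $\Lambda$, and $\gamma$ small, the right side of (8) is at least $\epsilon/(200\sqrt r)$.

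Put $y_{jx}=d\Delta_{jx}$, and let all sums below run over $j$ and $x\in\mathcal L_j$. Cauchy–Schwarz gives $\frac1d\sum\mathbb Ey_{jx}^2\ge\Lambda^{-O(1)}$. By (4), $\sqrt d\,\|F_x\|$ has Gaussian tails at scale $\Lambda^{O(1)}$ for $x\in\mathcal L_j$, so $\mathbb Ey_{jx}^4\le\Lambda^{O(1)}$.

For any $B\ge1$, the polynomial $h(y)=y^2/B-y^4/B^3$ satisfies $h(y)\le|y|$. Take $B$ to be a sufficiently large fixed power of $\Lambda$. Then $W=\frac1d\sum h(y_{jx})$ satisfies
$$W\le\sum_{j,x}|\Delta_{jx}|,\qquad\mathbb EW\ge2\Lambda^{-C}.$$

*Step 2: high moments.* Choose an even $p=O(sn^2)$ such that there are at most $e^p$ pairs of circuits. For small $\gamma$ we have $p\le d^{1/200}$.

Clipping each $y_{jx}$ to $[-d^{1/50},d^{1/50}]$ makes $W$ an $O^*(d^{3/50})$-Lipschitz function. By the tail bound above, clipping has an effect with probability at most $\exp(-d^{1/100})$, and it changes $W$ by $O(d^4)$. Hence (4) gives
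$$\mathbb E|W-\mathbb EW|^p\le d^{-p/3}.$$
For every pair of circuits, the same bound holds for each entry of $\Psi^\dagger\Psi$, directly by (4).

*Step 3: random circuits.* Expanding each call into matrix units shows that these moments are means of polynomials of degree $t=O(ps)$, with total absolute coefficient $d^{O(ps)}$. A local random circuit of $\operatorname{poly}(n,t,\log\delta^{-1})$ Haar two-qubit gates reproduces the Haar mean of every monomial of degree at most $t$ to within $\delta$ [12]. Monomials with unequal degrees in $U$ and $\bar U$ have mean zero in both ensembles.

Take three independent such circuits, with $\delta=d^{-C'ps}$ for a large constant $C'$. The moment bounds, centred at the Haar means, then hold up to a factor of two. By Markov's inequality and a union bound, some choice of the three circuits puts every $W$ and every entry of every $\Psi^\dagger\Psi$ within $d^{-1/4}$ of its Haar mean.

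For this choice, $\|\rho-\sigma\|_1\ge\epsilon$ and (7) force $\nu(\Gamma)\ge\epsilon-O^*(d^{-1/8})\ge\epsilon/2$. Therefore $\mathcal T\ge W\ge2\Lambda^{-C}-d^{-1/4}\ge\Lambda^{-C}$, provided $\gamma$ is small enough. ∎
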